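# Learning the Feasible Reward Set from Trajectories: Minimax Rates for Inverse Reinforcement Learning with Sub-optimal Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Reinforcement Learning (IRL) with sub-optimal experts asks for all rewards under which each expert $i$ is within $\xi_i$ of optimal. Known uniform-norm guarantees for this *feasible reward set* need a generative model that queries the environment and the experts in every state. We show that trajectories suffice, with no optimal expert and no assumption on coverage or action probabilities. Let $\xi=\min_i\xi_i>0$. With $S$ states, $A$ actions and effective horizon $H$, Hausdorff accuracy $\epsilon$ in the uniform norm has minimax cost

$$\widetilde\Theta\Big(\frac{H^2S^2A}{\epsilon^2\,\xi(1+\xi)}\Big)\ \text{exploration episodes}\quad\text{and}\quad\widetilde\Theta\Big(\frac{S(A+H)}{\epsilon^2\,\xi}\Big)\ \text{demonstrations per expert.}$$

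One polynomial-time algorithm attains both rates. For good experts the cost grows as $1/\xi$, whereas estimating the sub-optimality of each reward to the corresponding precision costs $1/\xi^2$. We also give bounds independent of the number of states in low-rank MDPs. Finally, we prove that restricting to linear rewards raises the exploration cost to $1/\xi^2$.

## 1 INTRODUCTION

*Inverse Reinforcement Learning* (IRL, Ng and Russell, 2000) infers an agent's objective from its behavior. Many rewards explain the same behavior, so one line of work estimates all of them (Metelli et al., 2021, 2023; Lindner et al., 2022). Poiani et al. (2024) showed that experts with known bounds on their sub-optimality shrink this *feasible reward set*. They also bounded the cost of estimating it in the Hausdorff distance induced by the uniform norm. This norm matters for transfer, because uniformly close rewards give close returns under any dynamics.

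Their guarantee needs a generative model, which reveals what every expert would do in any chosen state. In applications, one has recorded trajectories and can at best run new episodes from the initial state. Some states are then almost never seen. Metelli et al. (2023) left this setting open. Work on it has weakened the metric (Lindner et al., 2022; Zhao et al., 2024) or changed the target (Lazzati et al., 2024a,b). For large state spaces, Lazzati et al. (2025) argue that the feasible set cannot be learned efficiently, even when the expert is sub-optimal.

We address two questions:

- **(Q1)** Can the feasible set be accurate in the uniform norm when the estimated model is wrong on rarely visited states?
- **(Q2)** How many episodes and demonstrations does this take, and must that number grow with the state space?

**Contributions and Outline.** After the preliminaries (Section 2), we answer (Q1) with a stability theorem that holds on any countable state space (Section 3). Small transition errors can be absorbed into the reward, and large ones occur too rarely to matter much. We then answer (Q2) in Section 4. For tabular problems we prove lower and upper bounds that match in $S,A,H,\xi,\epsilon$, up to logarithms, separately for exploration and for demonstrations. For low-rank MDPs we remove the dependence on $S$. We close with related work (Section 5) and open problems (Section 6). All proofs are in the appendices.

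## 2 PRELIMINARIES

**Notation.** The symbols $c,C$ denote positive universal constants that may change between occurrences. The notation $\widetilde{\mathcal O}$ hides logarithmic factors, including those in $n$ and $1/\delta$. We write $\mathcal H_\infty$ for the Hausdorff distance induced by $\|\cdot\|_\infty$. For distributions $\mathbb P,\mathbb Q$, the squared Hellinger distance is $D^2(\mathbb P,\mathbb Q)=\sum_x(\sqrt{\mathbb P(x)}-\sqrt{\mathbb Q(x)})^2$. Recall that $D^2\le \mathrm{KL}\le\chi^2$.

**Markov Decision Processes.** An MDP without reward has a countable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a kernel $p$, an initial state $s_{\rm in}$ and a discount $\gamma\in(0,1)$. We set $H=(1-\gamma)^{-1}$, and $S=|\mathcal S|$ when this is finite. Policies are stationary and may be randomized. We use the operators $Pf(s,a)=\sum_{s'}p(s'|s,a)f(s')$ and $\pi g(s)=\sum_a\pi(a|s)g(s,a)$. The operator of a kernel $q$ is $Q$.

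**Episodes.** An episode is a sequence $(s_1,a_1,\dots,s_T,a_T,s_{T+1})$ with $s_1=s_{\rm in}$. Its length $T$ is drawn independently, with $\Pr(T\ge t)=\gamma^{t-1}$. We write $\mathbb P_p^\pi$ and $\mathbb E_p^\pi$ for its law and expectation. We abbreviate $g(s_t,a_t)$ to $g_t$, and sums over $t$ run over $t\le T$.

**Gaps.** The discounted return is $J_p^\pi(r)=\mathbb E_p^\pi\sum_t r_t$. The *gap* of $\pi$ is
$$\Delta_p^\pi(r)=\max_{\pi'}J_p^{\pi'}(r)-J_p^\pi(r).$$
For $r\in[0,1]^{\mathcal S\times\mathcal A}$, let $V$ be the optimal value function and set $\zeta(s,a)=V(s)-r(s,a)-\gamma PV(s,a)$. Both take values in $[0,H]$, and $\min_a\zeta(s,a)=0$. Telescoping gives
$$\Delta_p^\pi(r)=\mathbb E_p^\pi\sum_t\zeta_t. \tag{1}$$

**IRL with Sub-optimal Experts.** Given experts $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ and known levels $\xi_i\in(0,H]$, the feasible reward set is
$$\mathcal R(p,\boldsymbol\pi)=\big\{r\in[0,1]^{\mathcal S\times\mathcal A}:\ \Delta_p^{\pi_i}(r)\le\xi_i\ \text{for all } i\big\}.$$
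We write $\xi=\min_i\xi_i$.

As in Lazzati et al. (2025) and Kim et al. (2026), gaps are measured from the start of the episode and no optimal expert is required. Poiani et al. (2024) constrain the gap from every state. Their set depends on states that no trajectory can reach, so it cannot be learned in our setting. An optimal expert can be included here with any positive tolerance.

## 3 STABILITY OF THE FEASIBLE REWARD SET

Trajectories reveal a kernel only through the episodes it generates. We therefore compare kernels by
$$\rho(p,q)=\sup_\pi D^2(\mathbb P_p^\pi,\mathbb P_q^\pi).$$
This quantity can be small even when $p$ and $q$ disagree completely on rarely reached states.

### 3.1 Absorbing Model Error into the Reward

For a fixed reward, replacing $p$ by $q$ can move a gap by order $H\sqrt\rho$. After a small correction of the reward, the additive error is linear in $\rho$.

**Lemma 1.** *Let $p,q$ be kernels, $r\in[0,1]^{\mathcal S\times\mathcal A}$ and $\lambda\in(0,1]$. There is a reward $r'$ with $\|r'-r\|_\infty\le\lambda$ such that, for every policy $\pi$,*
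$$\big|\Delta_q^\pi(r')-\Delta_p^\pi(r)\big|\le\lambda\,\Delta_p^\pi(r)+\frac{10H^2\rho(p,q)}{\lambda}.$$

Metelli et al. (2021) correct $r$ by $\gamma(P-Q)V$, which can be of order $H$ on poorly explored states. We clip this correction at $\pm\lambda$. The discarded part is at most quadratic in the local model error, and $\rho$ controls errors of that kind.

### 3.2 A Bound on the Hausdorff Distance

For estimates $\hat{\boldsymbol\pi}$ of the experts, define
$$\eta=\max_i\ \sup_{r\in[0,1]^{\mathcal S\times\mathcal A}}\Big(\sqrt{\Delta_p^{\pi_i}(r)}-\sqrt{\Delta_p^{\hat\pi_i}(r)}\Big)^2 .$$

**Theorem 1.** *For all $p,\hat p,\boldsymbol\pi,\hat{\boldsymbol\pi}$,*
$$\mathcal H_\infty\big(\mathcal R(p,\boldsymbol\pi),\mathcal R(\hat p,\hat{\boldsymbol\pi})\big)\le16H\sqrt{\frac{\rho(p,\hat p)}{\xi(1+\xi)}}+3\sqrt{\frac\eta\xi}.$$
*Moreover, $\eta\le2H\max_iD^2(\mathbb P_p^{\pi_i},\mathbb P_p^{\hat\pi_i})$.*

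This answers (Q1). The left side is a uniform error over all states, while the right side involves only averages over episodes. The size of the state space does not appear.

## 4 LEARNING THE FEASIBLE SET

### 4.1 PAC Framework

The learner receives $m$ independent episodes from each expert and cannot query the experts further. It may also run $N$ exploration episodes from $s_{\rm in}$. In these it chooses actions adaptively and ends each episode when it wishes. Our algorithms use the geometric lengths of Section 2, whose mean is $H$.

The learner then outputs any set $\widehat{\mathcal R}$ of rewards. It is *$(\epsilon,\delta)$-correct* if, on every instance,
$$\Pr\big(\mathcal H_\infty(\mathcal R(p,\boldsymbol\pi),\widehat{\mathcal R})>\epsilon\big)\le\delta .$$

### 4.2 Statistical Lower Bound

**Theorem 2.** *Let $A\ge2$, $S\ge C\log(2A)$, $H\ge C\log S$, $0<\xi\le cH$ and $\epsilon\le c$. Even with a single expert, every $(\epsilon,1/4)$-correct algorithm has*
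$$N\ge c\,\frac{H^2S^2A}{\epsilon^2\,\xi(\xi+\log S)}\qquad\text{and}\qquad m\ge c\,\frac{S(A+H)}{\epsilon^2\,\xi}.$$
*The first bound holds even if the expert is known and deterministic. The second holds even if $p$ is known.*

Neither resource can replace the other. Both bounds diverge as $\xi\to0$, so the cost of approaching an exactly optimal expert is unbounded.

### 4.3 A Minimax Optimal Algorithm

Our algorithm explores with bonuses of order $1/\text{count}$, an idea due to Ménard et al. (2021). It returns the feasible set of the empirical problem.

> **Algorithm 1.** Set $\beta=3S\log(16SAHN/\delta)$. For $k=1,\dots,N$:
>
> 1. Let $n_k(s,a)$ and $\hat p_k$ be the visit counts and empirical kernel from earlier exploration episodes. Set $b_k=\min\{1,\beta/n_k\}$, with $b_k=1$ where $n_k=0$.
> 2. Solve $W_k(s)=\min\{1,\max_a[b_k(s,a)+\gamma\hat P_kW_k(s,a)]\}$.
> 3. Run one episode of a deterministic policy $\mu_k$ that attains these maxima.
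>
> Let $\hat p=\hat p_k$ for a $k$ minimizing $W_k(s_{\rm in})$. Let $\hat\pi_i(\cdot|s)$ be the action frequencies of expert $i$ at $s$. Estimates with no data are uniform. Return $\mathcal R(\hat p,\hat{\boldsymbol\pi})$.

**Theorem 3.** *Let $L=\log(32SAHNmn/\delta)$. With probability at least $1-\delta$, simultaneously for all levels $(\xi_i)$, Algorithm 1 has Hausdorff error at most*
$$C\left(\sqrt{\frac{H^2S^2AL^2}{N\,\xi(1+\xi)}}+\sqrt{\frac{S(A+H)L}{m\,\xi}}\right).$$
*It is therefore $(\epsilon,\delta)$-correct with*
$$N=\widetilde{\mathcal O}\Big(\frac{H^2S^2A}{\epsilon^2\xi(1+\xi)}\Big),\qquad m=\widetilde{\mathcal O}\Big(\frac{S(A+H)}{\epsilon^2\xi}\Big).$$

These rates match Theorem 2 up to logarithms throughout its range, with no additional lower-order terms. The exploration rate changes from $\xi^{-1}$ to $\xi^{-2}$ around $\xi=1$, the size of one step's reward. Exploration does not depend on the experts, so its data can be reused when new experts arrive.

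The algorithm runs in polynomial time. Its output has the linear description used by Kim et al. (2026): a reward $r\in[0,1]^{\mathcal S\times\mathcal A}$ belongs to it exactly when some $V$ satisfies $V\ge r+\gamma\hat PV$ and $V(s_{\rm in})-J_{\hat p}^{\hat\pi_i}(r)\le\xi_i$ for all $i$.

**Technical Remark.** Bounding $\eta$ through the Hellinger distance would give $SAH$ in place of $S(A+H)$. The sharper rate comes from splitting the action gaps into two parts. One has range $2H$ and only $2S$ parameters, and the other has $SA$ parameters and range $1$.

### 4.4 Large State Spaces and Linear Rewards

Now let $\mathcal S$ be any countable set. We say that $p$ has *rank $d$* if its rows $p(\cdot|s,a)$ span a space of dimension at most $d$. The learner does not know this space.

**Theorem 4.** *Suppose that $p$ has rank $d$ and belongs to a known finite class $\mathcal P$.*

*(a) If the experts belong to a known finite class $\Pi$, there is an $(\epsilon,\delta)$-correct algorithm with*
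$$N=\widetilde{\mathcal O}\Big(\frac{H^3dA\log(|\mathcal P|/\delta)}{\epsilon^2\xi(1+\xi)}\Big),\qquad m=\mathcal O\Big(\frac{H\log(2n|\Pi|/\delta)}{\epsilon^2\xi}\Big).$$

*(b) Let $\mathcal F$ be the $[0,1]$-valued rewards in the span of $d_r$ known bounded features. For arbitrary experts, there is an $(\epsilon,\delta)$-correct algorithm for $\mathcal R(p,\boldsymbol\pi)\cap\mathcal F$ with*
$$N=\widetilde{\mathcal O}\Big(\frac{H^3dA\log(|\mathcal P|/\delta)}{\epsilon^2\xi^2}\Big),\qquad m=\widetilde{\mathcal O}\Big(\frac{Hd_r}{\epsilon^2\xi}\Big).$$

Part (b) addresses linear features and infinite state spaces, the direction proposed by Poiani et al. (2024). Its slower exploration rate in $\xi$ is unavoidable.

**Proposition 1.** *Let $H\ge2$, $\xi\le cH$ and $\epsilon\le c$. With three states, two actions, one feature and one known expert, every $(\epsilon,1/4)$-correct algorithm for $\mathcal R(p,\boldsymbol\pi)\cap\mathcal F$ has $N\ge cH^2/(\epsilon\xi)^2$.*

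In the same MDPs, Theorem 3 learns the unrestricted set from $\widetilde{\mathcal O}(H^2/(\epsilon^2\xi))$ episodes. A smaller reward class can thus be harder to learn, because it need not contain the corrected reward of Lemma 1.

## 5 RELATED WORKS

**Feasible Reward Sets.** Metelli et al. (2021, 2023) and Poiani et al. (2024) work with a generative model. The bounds of Poiani et al. also depend on the smallest probability with which an expert plays an action. Lindner et al. (2022) and Zhao et al. (2024) explore online, but they query the expert along the way and use value-based metrics. Lazzati et al. (2024a) estimate inner and outer approximations offline. Kim et al. (2026) drop the optimal demonstrator and study how the exact set shrinks as experts are added.

**Reward Compatibility.** The closest work is that of Lazzati et al. (2024b, 2025). In finite-horizon problems, they estimate the gap of every reward to additive accuracy $\epsilon'$ at a cost proportional to $1/\epsilon'^2$. Taking $\epsilon'$ of order $\epsilon\xi$ and rescaling rewards turns such a guarantee into a Hausdorff bound at a cost proportional to $(\epsilon\xi)^{-2}$. Theorems 2 and 3 show that this route loses a factor $1/\xi$ for good experts.

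Theorem 3.2 of Lazzati et al. (2025) shows that $S$ expert queries can be necessary even for a sub-optimal expert. Its proof takes $\epsilon$ below the distance between two feasible sets. For a constraint $\Delta\le\xi$ with $\xi>0$ fixed, that distance vanishes as $S$ grows. Their theorem is therefore consistent with Theorem 4, which shows that the obstruction disappears at fixed accuracy.

**Exploration and Imitation.** Several of our tools adapt earlier ones:

- The tree and codebook in our exploration lower bound follow Jin et al. (2020).
- Lemma 4 is a truncated, two-sided form of the Hellinger chain rule of Jayram (2009). Trajectory-level truncation also appears in Zhang et al. (2021) and Huang and Cheng (2026).
- Hellinger and variance-dependent bounds for behavior cloning are due to Foster et al. (2024).
- Our low-rank exploration follows the likelihood methods of Agarwal et al. (2020) and the $\ell_1$ eluder argument of Liu et al. (2022).

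## 6 CONCLUSIONS

When experts have positive sub-optimality levels, the feasible reward set can be learned in the uniform norm from trajectories alone. We determined the tabular minimax cost up to logarithms and gave bounds independent of the number of states for low-rank MDPs. Our low-rank algorithms are not computationally efficient, and we do not claim that their dependence on $H$, $d$ and $A$ is optimal. Lower bounds on the experts' gaps, which break our rescaling step, also remain open.

---

# Supplementary Materials

Appendix A proves the results of Section 3. Appendix B proves those of Section 4 in the order in which they were stated.

## A Proofs and Derivations of Section 3

### A.1 Auxiliary Results

The first two lemmas are standard.

**Lemma 2 (Change of measure).** *Let $D=D(\mathbb P,\mathbb Q)$. Then $|\mathbb Pf-\mathbb Qf|\le D\big(\sqrt{\mathbb Pf^2}+\sqrt{\mathbb Qf^2}\big)$. If $f\ge0$, $\mathbb Pf^2\le B\,\mathbb Pf$ and $\mathbb Qf^2\le B\,\mathbb Qf$, then*
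$$\big|\sqrt{\mathbb Pf}-\sqrt{\mathbb Qf}\big|\le\sqrt B\,D .$$

*Proof.* Write $\mathbb P-\mathbb Q=(\sqrt{\mathbb P}-\sqrt{\mathbb Q})\sqrt{\mathbb P}+(\sqrt{\mathbb P}-\sqrt{\mathbb Q})\sqrt{\mathbb Q}$ and apply Cauchy–Schwarz to each term. For the second claim, divide by $\sqrt{\mathbb Pf}+\sqrt{\mathbb Qf}$. ∎

**Lemma 3 (Khasminskii's moment bound).** *Let $g\ge0$ and $Z=\sum_tg_t$. Suppose that, under $p$ and $\pi$, the expected sum of $g$ starting from any state-action pair is at most $B$. Then $\mathbb E_p^\pi Z^j\le j!\,B^{j-1}\,\mathbb E_p^\pi Z$ for all $j\ge1$.*

*Proof.* We have $Z^j\le j!\sum_{t_1\le\dots\le t_j}g_{t_1}\cdots g_{t_j}$. Conditionally on the episode up to $(s_{t_{j-1}},a_{t_{j-1}})$, the sum over $t_j$ has mean at most $B$. Repeat this step $j-1$ times. ∎

When $g=\zeta$ is computed in the same kernel, we may take $B=H$. Indeed, the expected sum from $(s,a)$ equals $V(s)$ minus a non-negative return.

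**Lemma 4 (Truncated chain rule).** *Let $h(s,a)=\frac12D^2(p(\cdot|s,a),q(\cdot|s,a))$ and $X=\min\{1,\sum_th_t\}$. For every $\pi$,*
$$\tfrac12\,\mathbb E_p^\pi X\le D^2(\mathbb P_p^\pi,\mathbb P_q^\pi)\le24\,\mathbb E_p^\pi X .$$
*By symmetry, the same holds with $\mathbb E_q^\pi X$.*

*Proof.* All three quantities are averages over $T$, so we may fix $T$. Let $\mathbb P,\mathbb Q$ be the two laws, $D$ their distance and $G=\sqrt{\mathbb P\mathbb Q}$. Let $G_t$ be the geometric mean of their marginals on $(s_1,a_1,\dots,s_t,a_t)$. Extending a prefix by one step multiplies its total mass by $1-h_t$. Hence
$$\tfrac12D^2=1-G[1]=\sum_tG_t[h_t]. \tag{2}$$

The marginals of $G$ are dominated by the $G_t$, so $G[X]\le D^2/2$. Since $\mathbb P\le2G+(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$ and $0\le X\le1$, we obtain $\mathbb PX\le2D^2$.

For the upper bound, let $\tau$ be the first $t$ with $h_1+\dots+h_t\ge1$, or $\infty$ if there is none. By Cauchy–Schwarz, the part of (2) with $t<\tau$ is at most $\sqrt{\mathbb PX\cdot\mathbb QX}$. The part with $t\ge\tau$ is the mass lost from step $\tau$ on. It is at most
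$$\sum_tG_t[\tau=t]\le\sqrt{\mathbb P(\tau\le T)\,\mathbb Q(\tau\le T)}\le\sqrt{\mathbb PX\cdot\mathbb QX}.$$
Lemma 2 with $B=1$ now gives $D^2\le4\sqrt{\mathbb PX}\,(\sqrt{\mathbb PX}+D)$. Therefore $D\le(2+2\sqrt2)\sqrt{\mathbb PX}$, and $(2+2\sqrt2)^2<24$. ∎

Metelli et al. (2023) rescale a corrected reward to restore its range. The same operation also restores the gap constraints.

**Lemma 5 (Rescaling).** *Let $r\in[0,1]^{\mathcal S\times\mathcal A}$ and $\kappa\ge0$. Suppose that $\|r'-r\|_\infty\le\kappa/2$ and $\Delta_q^{\pi_i}(r')\le(1+\kappa)\xi_i$ for all $i$. Then $r$ is within distance $\kappa$ of $\mathcal R(q,\boldsymbol\pi)$.*

*Proof.* The reward $r''=(r'+\kappa/2)/(1+\kappa)$ takes values in $[0,1]$. Its gaps are those of $r'$ divided by $1+\kappa$, so it is feasible. Finally, $(1+\kappa)(r''-r)=r'-r+\kappa(\frac12-r)$ has norm at most $\kappa$. ∎

### A.2 Proof of Lemma 1

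Write $\rho=\rho(p,q)$, and let $V,\zeta$ be computed from $r$ in $p$. Let $h,X,\tau$ be as in Lemma 4 and its proof.

**Step 1: The correction.** Set $e=\gamma(P-Q)V$, so that $|e|\le H$. Lemma 2 applied to $V-H/2$ gives $e^2\le2H^2h$. Define
$$r'=r+\max\{-\lambda,\min\{\lambda,e\}\},\qquad w=r+e-r'.$$
Since $(x-\lambda)_+\le x^2/(4\lambda)$,
$$|w|=(|e|-\lambda)_+\le\min\Big\{H,\frac{H^2h}{2\lambda}\Big\}.$$

**Step 2: The discarded part.** Use the second bound on $|w|$ before step $\tau$ and the first from step $\tau$ on. Given $\tau\le T$, the expected number of steps from $\tau$ on is $H$. Lemma 4 then gives, for every $\pi$,
$$\mathbb E_q^\pi\sum_t|w_t|\le\frac{H^2}{2\lambda}\mathbb E_q^\pi X+H^2\,\mathbb P_q^\pi(\tau\le T)\le\frac{3H^2\rho}\lambda .$$
It follows that $|\Delta_q^\pi(r')-\Delta_q^\pi(r+e)|\le6H^2\rho/\lambda$.

**Step 3: The fully corrected reward.** We have $r+e+\gamma QV=V-\zeta$, so $V$ is also the optimal value function of $r+e$ in $q$. With $Z=\sum_t\zeta_t$, the telescoping in (1) gives
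$$\Delta_q^\pi(r+e)=\mathbb E_q^\pi Z,\qquad\Delta_p^\pi(r)=\mathbb E_p^\pi Z .$$
Since $\zeta\le H$, Lemma 3 gives $\mathbb EZ^2\le2H^2\,\mathbb EZ$ under both kernels. By Lemma 2, the square roots of the two gaps differ by at most $u=\sqrt{2H^2\rho}$. The gaps therefore differ by at most
$$2u\sqrt{\Delta_p^\pi(r)}+u^2\le\lambda\Delta_p^\pi(r)+\frac{4H^2\rho}\lambda .$$
Adding the bound of Step 2 proves the lemma. ∎

### A.3 Proof of Theorem 1

We pass through the intermediate set $\mathcal R(p,\hat{\boldsymbol\pi})$. Any two feasible sets are at distance at most $1$.

**Step 1: Changing the experts.** Let $u=\sqrt{\eta/\xi}$. We may assume $u\le1$. If one of $\Delta_p^{\pi_i}(r)$ and $\Delta_p^{\hat\pi_i}(r)$ is at most $\xi_i$, then the other is at most $(1+u)^2\xi_i\le(1+3u)\xi_i$. Lemma 5 with $r'=r$ bounds the distance by $3u$.

Lemma 3 gives $\mathbb EZ^2\le2H\,\mathbb EZ$ for $Z=\sum_t\zeta_t$ under every policy in $p$. The stated bound on $\eta$ then follows from (1) and Lemma 2.

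**Step 2: Changing the kernel.** Let $\rho=\rho(p,\hat p)$. Since $\mathbb ET^2\le2H^2$, Lemma 2 gives $|J_p^\pi(r)-J_{\hat p}^\pi(r)|\le2\sqrt2H\sqrt\rho$. Hence
$$|\Delta_p^\pi(r)-\Delta_{\hat p}^\pi(r)|\le6H\sqrt\rho. \tag{3}$$
By Lemma 5, the distance is at most $6H\sqrt\rho/\xi$.

For a second bound, set $\lambda=H\sqrt{\rho/\xi}$. We may assume $0<\lambda\le1$. For $r\in\mathcal R(p,\hat{\boldsymbol\pi})$, Lemma 1 gives $r'$ within $\lambda$ of $r$ such that
$$\Delta_{\hat p}^{\hat\pi_i}(r')\le(1+\lambda)\xi_i+10\lambda\xi\le(1+11\lambda)\xi_i .$$
The same holds with $p$ and $\hat p$ exchanged, so Lemma 5 bounds the distance by $11\lambda$.

The smaller of the two bounds is at most $11H\sqrt\rho/\max\{\sqrt\xi,\xi\}\le16H\sqrt{\rho/(\xi(1+\xi))}$. ∎

## B Proofs and Derivations of Section 4

### B.1 Proof of Theorem 2

Set $\kappa=50\epsilon\le1/2$ and $k=2\lfloor S/8\rfloor$. Write $\mathcal R$ for the true feasible set. States not mentioned in a construction are unreachable.

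**Step 1: Common tools.**

*Codebooks.* For every even $j$ there is a set $\mathcal C_j\subset\{\pm1\}^j$ of at least $e^{j/16}$ zero-sum vectors with $\langle v,w\rangle\le j/2$ for $v\ne w$. To see this, choose vectors of the form $(u,-u)$ greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-j/16}$ of the candidates.

*Distance from the feasible set.* Let $o^\pi(s,a)$ be the expected number of visits to $(s,a)$ in an episode. Every $r'\in\mathcal R$ satisfies $\langle o^\pi-o^{\pi_1},r'\rangle\le\xi$. Therefore
$$\operatorname{dist}(r,\mathcal R)\ge\frac{J_p^\pi(r)-J_p^{\pi_1}(r)-\xi}{\|o^\pi-o^{\pi_1}\|_1}. \tag{4}$$

*Decoding.* We will construct test rewards $r_w$ that are either feasible or at distance more than $2\epsilon$ from $\mathcal R$. When the algorithm succeeds, $r_w$ is feasible exactly if $\operatorname{dist}(r_w,\widehat{\mathcal R})\le\epsilon$.

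*Fano's inequality.* Suppose that a parameter is uniform on $M$ values and lies, with probability at least $3/4$, in a data-dependent list of size at most $M'$. Then its mutual information $I$ with the data satisfies
$$I\ge\tfrac34\log(M/M')-\log2. \tag{5}$$
Also, $I$ is at most the average KL divergence from the law of the data to any fixed reference law.

**Step 2: Instances for the exploration bound.** Take a complete binary tree with $\ell$ levels, where $S/8<2^{\ell-1}\le S/4$. At internal nodes, action 1 moves left and all other actions move right. Add absorbing states $+,-,y_1,\dots,y_k$. Define
$$\Gamma=\gamma^{\ell+1}H,\qquad\lambda=\min\{1,\xi/\ell\},\qquad\alpha=\frac\xi{\lambda\Gamma}=\frac{\max\{\xi,\ell\}}\Gamma .$$
The assumptions give $\Gamma\ge H/2$ and $\alpha\le1/2$.

From $s_{\rm in}$, every action leads to the root with probability $\lambda$ and to $-$ otherwise. Call a leaf-action pair an *arm*, and number the arms $0,\dots,K$, where $cSA\le K\le SA$. The expert always plays action 1, and the arm it reaches is arm $0$. The transitions from the arms are as follows:

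- Arm $0$ leads to $-$ with probability $\alpha$, and to each $y_l$ with probability $(1-\alpha)/k$.
- Arm $j\ge1$ leads to $+$ with probability $\alpha$, and to $y_l$ with probability $(1-\alpha+\kappa\alpha v_{j,l})/k$.

The vectors $v_1,\dots,v_K$ are independent and uniform on $\mathcal C_k$.

**Step 3: The feasible set reveals the vectors.** For $w\in\mathcal C_k$, define an action-independent reward by $r_w(y_l)=(1+w_l)/2$, $r_w(+)=1-\kappa/4$, and $r_w=0$ elsewhere. Let $\pi$ go to arm $j$ and play action 1 off that path. Then
$$J_p^\pi(r_w)-J_p^{\pi_1}(r_w)=\xi\Big(1-\frac\kappa4+\frac{\kappa\langle v_j,w\rangle}{2k}\Big),$$
$$\|o^\pi-o^{\pi_1}\|_1\le2\lambda\ell+\lambda\Gamma(2\alpha+\kappa\alpha)\le5\xi .$$
If $w\notin\{v_1,\dots,v_K\}$, no arm beats the expert by more than $\xi$, so $r_w$ is feasible. Otherwise (4) gives $\operatorname{dist}(r_w,\mathcal R)\ge\kappa/20>2\epsilon$.

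A successful output thus determines the set $\{v_1,\dots,v_K\}$, which leaves at most $K^K$ possible tuples. Since $S\ge C\log(2A)$, we have $\log K\le k/32$. Inequality (5) gives $I\ge cKk$.

**Step 4: The information in the data.** Take as reference the instance with all $v_j=0$. The demonstrations have the same law in every instance. An exploration episode of any length uses at most one arm, and it does so with probability at most $\lambda$. Each use contributes KL divergence at most $\chi^2=\kappa^2\alpha^2/(1-\alpha)$. By the chain rule,
$$I\le2N\lambda\kappa^2\alpha^2=\frac{2N\kappa^2\,\xi\max\{\xi,\ell\}}{\Gamma^2}.$$
Comparing with Step 3 proves the bound on $N$.

**Step 5: The term $SH$ in the demonstration bound.** Let $s_{\rm in}$ lead uniformly to states $x_1,\dots,x_k$. In $x_l$, action 2 leads to an absorbing state $y_l$, and all other actions lead to an absorbing state $+$. This kernel is fixed, so exploration carries no information.

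Draw $v$ uniformly from $\mathcal C_k$, and let $\alpha=2\xi/(\gamma^2H)\le1/2$. In $x_l$ the expert plays action 2 with probability $\alpha(1+\kappa v_l)$. In all other cases it plays action 1.

Let $r_w=1-(1+w_l)/(2+\kappa)$ at $y_l$, and $r_w=1$ elsewhere. The policy $\pi$ that always plays action 1 is optimal, and
$$\Delta_p^{\pi_1}(r_w)=\xi\,\frac{1+\kappa\langle v,w\rangle/k}{1+\kappa/2},\qquad\|o^\pi-o^{\pi_1}\|_1=2\alpha\gamma H\le5\xi. \tag{6}$$
Thus $r_w$ is feasible for $w\ne v$, while (4) gives $\operatorname{dist}(r_v,\mathcal R)\ge\kappa/15>2\epsilon$. A successful output determines $v$.

Relative to $v=0$, each demonstration has KL divergence at most $2\alpha\kappa^2$. By (5), $2m\alpha\kappa^2\ge ck$. Hence $m\ge cSH/(\epsilon^2\xi)$.

**Step 6: The term $SA$.** Make the states $x_l$ absorbing instead. Let $k'=k(A-1)$, and draw $v$ uniformly from $\mathcal C_{k'}$, indexed by pairs $(l,a)$ with $a\ne1$. Let $\alpha=2\xi/(\gamma H)$. In $x_l$ the expert plays $a\neq1$ with probability $\alpha(1+\kappa v_{l,a})/(A-1)$. In all other cases it plays action 1.

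Set $r_w(x_l,a)=1-(1+w_{l,a})/(2+\kappa)$ for $a\neq1$, and $r_w=1$ elsewhere. Then (6) holds with $k'$ in place of $k$, so $v$ is again determined.

Each action in a state $x_l$ contributes KL divergence at most $\alpha\kappa^2+\alpha^2\kappa^2/(1-\alpha)\le2\alpha\kappa^2$. A demonstration contains $\gamma H$ such actions on average, so it contributes at most $4\xi\kappa^2$. By (5), $m\ge cSA/(\epsilon^2\xi)$. Together with Step 5, this proves the bound on $m$. ∎

### B.2 Proof of Theorem 3

We use Bernstein's inequality and two further concentration bounds.

First, let $\hat u_j$ be the empirical law of $j$ samples from a distribution $u$ on $K$ points. Then (Cover and Thomas, 2006, Theorem 11.2.1)
$$\Pr\big(j\,\mathrm{KL}(\hat u_j\|u)>x\big)\le(j+1)^Ke^{-x}. \tag{7}$$

Second, for independent copies $Y_1,\dots,Y_m$ of $Y\ge0$ (Maurer, 2003),
$$\Pr\Big(\sum_jY_j\le\tfrac m2\mathbb EY\Big)\le\exp\Big(-\frac{m(\mathbb EY)^2}{8\,\mathbb EY^2}\Big). \tag{8}$$

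To handle random visit counts, we view successive samples at a state, or at a state-action pair, as read from an i.i.d. sequence drawn in advance.

**Lemma 6 (Exploration).** *With probability at least $1-\delta/2$, Algorithm 1 returns $\hat p$ with $\rho(p,\hat p)\le CS^2AL^2/N$.*

*Proof.* For an episode, let $X_k=\min\{1,\sum_tb_k(s_t,a_t)\}$. Let $x_k$ be its value on the $k$-th exploration episode.

**Step 1: Good event.** Each of the following fails with probability at most $\delta/8$.

1. The total number of transitions is at most $M=8NH/\delta$. This is Markov's inequality.
2. For every pair $(s,a)$ and every $j\le M$, the empirical row based on $j$ samples has $D^2$ error at most $\beta/j$. This follows from (7) and a union bound.
3. We have $\sum_k\mathbb E_p^{\mu_k}X_k\le2\sum_kx_k+2\log(8/\delta)$. Indeed, $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$, so $\exp\sum_k(\frac12\mathbb E_p^{\mu_k}X_k-x_k)$ has mean at most $1$.

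Assume all three. Then, for the kernels $p$ and $\hat p_k$, the function $h$ of Lemma 4 satisfies $h\le b_k$.

**Step 2: $W_k$ bounds the error.** Fix $\pi$, and let $U(s)$ be the mean of $X_k$ under $\hat p_k$ and $\pi$ when the episode starts at $s$. Then $U(s)\le\min\{1,\max_a[b_k+\gamma\hat P_kU](s,a)\}$. The right side is a monotone contraction of $U$ with fixed point $W_k$, so $U\le W_k$. Lemma 4 gives $\rho(p,\hat p_k)\le24W_k(s_{\rm in})$.

**Step 3: The exploration policy collects $W_k$.** We have $W_k\le\mu_k(b_k+\gamma\hat P_kW_k)$. Unroll this inequality up to the first step at which the accumulated bonus reaches $1$, and use $W_k\le1$ there. The bonuses before that step and the probability of reaching it each contribute at most $\mathbb E_{\hat p_k}^{\mu_k}X_k$. Lemmas 2 and 4 then give
$$W_k(s_{\rm in})\le2\,\mathbb E_{\hat p_k}^{\mu_k}X_k\le2(1+\sqrt{24})^2\,\mathbb E_p^{\mu_k}X_k .$$

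**Step 4: Counting.** We have $b_k\le2\beta/(1+n_k)$ and $\min\{1,x\}\le2\log(1+x)$. Therefore
$$\sum_kx_k\le2\beta\sum_{s,a}\sum_k\min\Big\{1,\frac{n_{k+1}(s,a)-n_k(s,a)}{1+n_k(s,a)}\Big\}\le4\beta SA\log(1+M).$$
By Steps 1 and 3, $\min_kW_k(s_{\rm in})\le CS^2AL^2/N$. Step 2 completes the proof. ∎

**Lemma 7 (Demonstrations).** *With probability at least $1-\delta/2$, we have $\eta\le C\eta_0$, where $\eta_0=S(A+H)L/m$.*

*Proof.* Fix an expert $\pi$ with estimate $\hat\pi$ and state counts $n(s)$. It suffices to prove the bound for this expert with failure probability $\delta'=\delta/(2n)$.

**Step 1: Removing rare states.** Let $\omega(s)$ be the probability that $s\in\{s_1,\dots,s_T\}$. Let $\mathcal U=\{s:m\,\omega(s)<16L\}$, and let $\sigma$ be the first step at which the episode is in $\mathcal U$. Then
$$u_0:=\mathbb P_p^\pi(\sigma\le T)\le16SL/m .$$
Let $o(s)$ be the expected number of visits to $s$ before $\sigma$. It vanishes on $\mathcal U$ and has total mass at most $H$. For every $f:\mathcal S\to\mathbb R$, telescoping gives
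$$\sum_so(s)(f-\gamma\pi Pf)(s)=f(s_{\rm in})-\mathbb E_p^\pi[f(s_\sigma);\sigma\le T]. \tag{9}$$

**Step 2: Good event.** For a function $f$ on $\mathcal S\times\mathcal A$, write $\mathsf V(f)=\sum_so(s)\operatorname{Var}_{a\sim\pi(\cdot|s)}f(s,a)$. Define
$$\mathcal G=\big\{(V-1-\gamma PV)_++\gamma Pg:\ V,g\in[0,H]^{\mathcal S}\big\}.$$
Its members take values in $[0,2H]$. We claim that, with probability at least $1-\delta'$:

- (i) $m\,o(s)/2\le n(s)\le M:=4mH/\delta'$ for all $s$;
- (ii) $\sum_so(s)D_s^2\le6SAL/m$, where $D_s=D(\hat\pi(\cdot|s),\pi(\cdot|s))$;
- (iii) for all $f\in\mathcal G$,
$$\sum_so(s)\,|(\hat\pi-\pi)f(s)|\le C\sqrt{\frac{SL\,\mathsf V(f)}m}+\frac{CHSL}m .$$

For (i), let $Y$ count the visits to $s$ in one episode. Given $Y\ge1$, it is geometric, so $\mathbb EY^2\le2(\mathbb EY)^2/\omega(s)$. Also $\mathbb EY\ge o(s)$. By (8), the lower bound fails at a given $s\notin\mathcal U$ with probability at most $e^{-L}$. The upper bound follows from Markov's inequality for the total length.

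For (ii), inequality (7) and a union bound over states and counts up to $M$ give $n(s)D_s^2\le3AL$. Now use (i).

For (iii), fix $f$, signs $\varsigma_s\in\{\pm1\}$ and integers $j_s\in[m\,o(s)/2,M]$. Let $a_{s,l}$ be the $l$-th action drawn at $s$, and consider
$$\sum_{s:\,o(s)>0}\varsigma_s\frac{o(s)}{j_s}\sum_{l\le j_s}\big(f(s,a_{s,l})-\pi f(s)\big).$$
Its terms are independent, centered and bounded by $4H/m$. Their total variance is at most $2\mathsf V(f)/m$.

Apply Bernstein's inequality with a union bound over the signs, the integers, and a grid of mesh $1/m$ for $(V,g)$. There are at most $e^{CSL}$ choices. Rounding to the grid changes $f$ by at most $3/m$. It therefore changes the left side of (iii) by at most $6H/m$, and $\sqrt{\mathsf V(f)}$ by at most $3\sqrt H/m$. Both errors are absorbed by the last term of (iii).

The two bounds in (i) and the events used for (ii) and (iii) each fail with probability at most $\delta'/4$. This proves the claim.

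**Step 3: Error decomposition.** Fix any $r\in[0,1]^{\mathcal S\times\mathcal A}$, with its $V$ and $\zeta$. Write $\Delta=\Delta_p^\pi(r)$ and $\hat\Delta=\Delta_p^{\hat\pi}(r)$. Let $g,\hat g\in[0,H]^{\mathcal S}$ be $V$ minus the value functions of $\pi,\hat\pi$ in $p$. Define
$$y=\zeta+\gamma P\hat g\in[0,H]^{\mathcal S\times\mathcal A},\qquad x=(\hat\pi-\pi)y,\qquad E=\sum_so(s)|x(s)| .$$
The Bellman equations read $g=\pi\zeta+\gamma\pi Pg$ and $\hat g=\hat\pi y=\pi\zeta+\gamma\pi P\hat g+x$. Applying (9) to $\hat g-g$ gives
$$|\hat\Delta-\Delta|\le E+Hu_0. \tag{10}$$

**Step 4: The variance is controlled by the gap.** We have $y^2\le2H\zeta+\gamma P\hat g^2$ and $(\pi y)^2=(\hat g-x)^2\ge\hat g^2-2H|x|$. By (1), $\sum_so(s)\pi\zeta(s)\le\Delta$. Summing against $o$ and applying (9) to $\hat g^2$ gives
$$\mathsf V(y)\le2H\Delta+2HE+H^2u_0. \tag{11}$$

**Step 5: Splitting the two scales.** Let $z=\min\{\zeta,1-r\}$, which takes values in $[0,1]$. Since $\zeta-z=(V-1-\gamma PV)_+$, the function $f=y-z$ belongs to $\mathcal G$. Moreover,
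$$\mathsf V(z)\le\sum_so(s)\pi z(s)\le\Delta,\qquad\mathsf V(f)\le2\mathsf V(y)+2\Delta .$$
Lemma 2 gives $|(\hat\pi-\pi)z(s)|\le2D_s\sqrt{\pi z(s)}+D_s^2$. By (ii) and Cauchy–Schwarz, the contribution of $z$ to $E$ is at most $C(\sqrt{\eta_0\Delta}+\eta_0)$.

For the contribution of $f$, use (iii), (11) and $Hu_0\le16\eta_0$. Altogether,
$$E\le C\sqrt{\eta_0(\Delta+E+\eta_0)}+C\eta_0 .$$
Solving for $E$ and using (10) gives $|\hat\Delta-\Delta|\le C(\sqrt{\eta_0\Delta}+\eta_0)$.

If $\Delta\ge\eta_0$, use $|\sqrt{\hat\Delta}-\sqrt\Delta|\le|\hat\Delta-\Delta|/\sqrt\Delta$. Otherwise, use $|\sqrt{\hat\Delta}-\sqrt\Delta|\le|\hat\Delta-\Delta|^{1/2}$. In both cases $|\sqrt{\hat\Delta}-\sqrt\Delta|\le C\sqrt{\eta_0}$. ∎

Theorem 3 follows by inserting Lemmas 6 and 7 into Theorem 1. Neither good event depends on the levels $\xi_i$. ∎

### B.3 Proof of Theorem 4

**Lemma 8 (Low-rank exploration).** *Under the assumptions of Theorem 4, let $\rho_0\in(0,1]$ and $\beta=\log(4|\mathcal P|/\delta)$. There is an algorithm that uses at most*
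$$\frac{CHdA\beta}{\rho_0}\log\frac{2HdA}{\rho_0}$$
*episodes and returns $\hat p$ with $\rho(p,\hat p)\le\rho_0$, with probability at least $1-\delta/2$.*

*Proof.* **Step 1: The algorithm.** Each round records one transition. In round $k$, let $\mathcal P_k$ contain the models whose log-likelihood on the recorded transitions is within $\beta$ of the maximum. If $\rho(q,q')\le\rho_0$ for all $q,q'\in\mathcal P_k$, or if the stated budget is exhausted, return any member of $\mathcal P_k$.

Otherwise, choose a policy $\mu_k$ with $D^2(\mathbb P_q^{\mu_k},\mathbb P_{q'}^{\mu_k})>\rho_0$ for some $q,q'\in\mathcal P_k$. Draw $T$, follow $\mu_k$ up to $s_T$, play a uniform action, and record that last transition. Let $\nu_k$ be the law of $s_T$ given the past. It equals the state occupancy of $\mu_k$ divided by $H$.

**Step 2: Good event.** For $q\in\mathcal P$, let
$$f_q(s)=\frac1{2A}\sum_aD^2\big(p(\cdot|s,a),q(\cdot|s,a)\big)\in[0,1].$$
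Let $\Lambda_k(q)$ be the likelihood ratio of $q$ to $p$ before round $k$. Both $\Lambda_k(q)$ and $\sqrt{\Lambda_k(q)}\exp(\sum_{j<k}\langle\nu_j,f_q\rangle)$ are non-negative supermartingales starting at $1$. By Ville's inequality and a union bound, they all stay below $e^\beta$ with probability at least $1-\delta/2$. On this event, for every $k$,
$$p\in\mathcal P_k,\qquad\sum_{j<k}\langle\nu_j,f_q\rangle\le2\beta\quad\text{for all }q\in\mathcal P_k. \tag{12}$$
It remains to show that the first stopping condition is met within the budget.

**Step 3: Every round makes progress.** Suppose that round $k$ does not stop. By the triangle inequality, some $q_k\in\mathcal P_k$ has $D^2(\mathbb P_p^{\mu_k},\mathbb P_{q_k}^{\mu_k})>\rho_0/4$. By Lemma 4, this quantity is at most $24HA\langle\nu_k,f_{q_k}\rangle$. Hence
$$\langle\nu_k,f_{q_k}\rangle>\alpha:=\frac{\rho_0}{96HA}.$$

**Step 4: A volume argument.** All the $\nu_j$ lie in the span of the rows of $p$ and the point mass at $s_{\rm in}$. This space has dimension at most $d+1$. Let $\mathcal B$ be its $\ell_1$ unit ball, and define the convex body
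$$\mathcal Z_k=\beta\mathcal B+\sum_{j<k}[-\nu_j,\nu_j].$$
By (12), $|\langle z,f_{q_k}\rangle|\le3\beta$ on $\mathcal Z_k$. Every chord of $\mathcal Z_k$ parallel to $\nu_k$ therefore has length at most $6\beta/\alpha$, in units of $\nu_k$.

Passing to $\mathcal Z_{k+1}$ lengthens each such chord by $2$. By Fubini's theorem, the volume grows by a factor of at least $1+\alpha/(3\beta)$. After $K$ rounds, $\mathcal Z_{K+1}\subseteq(\beta+K)\mathcal B$, and so
$$K\log\Big(1+\frac\alpha{3\beta}\Big)\le(d+1)\log\Big(1+\frac K\beta\Big).$$
This implies $K\le C(d\beta/\alpha)\log(2d/\alpha)$, which is within the budget. ∎

**Proof of part (a).** Apply Lemma 8 with $\rho_0=\epsilon^2\xi(1+\xi)/(32H)^2$. Let $\hat\pi_i\in\Pi$ maximize the likelihood of the actions of expert $i$.

For $\pi\in\Pi$, let $\Lambda(\pi)$ be the likelihood ratio of $\mathbb P_p^\pi$ to $\mathbb P_p^{\pi_i}$ on the $m$ demonstrations. Transition factors cancel, so $\Lambda(\hat\pi_i)\ge1$. The variable $\sqrt{\Lambda(\pi)}\exp(\frac m2D^2(\mathbb P_p^\pi,\mathbb P_p^{\pi_i}))$ has mean at most $1$. Markov's inequality and a union bound give, with probability at least $1-\delta/2$,
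$$\max_iD^2(\mathbb P_p^{\pi_i},\mathbb P_p^{\hat\pi_i})\le\frac2m\log\frac{2n|\Pi|}\delta .$$
By Theorem 1, the output $\mathcal R(\hat p,\hat{\boldsymbol\pi})$ has error at most $\epsilon$ for the stated budgets. ∎

**Proof of part (b).** Let $\kappa=c\epsilon$ and $B=2H\log(4H/(\kappa\xi))$. Apply Lemma 8 with $\rho_0=\kappa^2\xi^2/(HB)$.

For $r\in\mathcal F$, let $\hat\zeta^r$ be its function $\zeta$ computed in $\hat p$. Set $Z_r=\sum_t\hat\zeta^r_t$ and $Y_r=\min\{Z_r,B\}$. Let $\tilde\Delta_i(r)$ be the average of $Y_r$ over the demonstrations of expert $i$. The algorithm returns
$$\widehat{\mathcal R}=\{r\in\mathcal F:\tilde\Delta_i(r)\le\xi_i\text{ for all }i\}.$$

For $x,y\ge0$, write $x\approx y$ if $|x-y|\le C\kappa(\min\{x,y\}+\xi)$. This relation is transitive up to the constant, and it follows from $|\sqrt x-\sqrt y|\le\kappa\sqrt\xi$. We claim that, for all $i$ and all $r\in\mathcal F$,
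$$\Delta_p^{\pi_i}(r)\approx\mathbb E_{\hat p}^{\pi_i}Z_r\approx\mathbb E_{\hat p}^{\pi_i}Y_r\approx\mathbb E_p^{\pi_i}Y_r\approx\tilde\Delta_i(r).$$

1. The first relation follows from (1) and (3), since $H\sqrt{\rho_0}\le\kappa\xi$.
2. Lemma 3 gives $\mathbb E_{\hat p}^{\pi_i}e^{Z_r/(2H)}\le2$. Hence $\mathbb E_{\hat p}^{\pi_i}(Z_r-B)_+\le4He^{-B/(2H)}=\kappa\xi$, which gives the second.
3. The third follows from Lemma 2, since $B\rho_0\le\kappa^2\xi$.
4. For the fourth, condition on $\hat p$, which is independent of the demonstrations. Take an $\iota$-net of $\mathcal F$ of size at most $(3/\iota)^{d_r}$, with $\iota=\kappa\xi\delta/(8nH^2)$. Bernstein's inequality gives the relation on the net, with probability at least $1-\delta/4$, once
$$m\ge\frac{CB}{\kappa^2\xi}\Big(d_r\log\frac3\iota+\log\frac{8n}\delta\Big).$$
The map $r\mapsto Y_r$ is $2HT$-Lipschitz. With probability at least $1-\delta/4$, every expert's average episode length is at most $4nH/\delta$. Rounding to the net then changes each side by at most $\kappa\xi$.

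Thus, with probability at least $1-\delta$, we have $\Delta_p^{\pi_i}(r)\approx\tilde\Delta_i(r)$ with some universal constant $C_1$. Choose $c$ so that $2C_1\kappa\le\epsilon$.

If $r\in\widehat{\mathcal R}$, then $r/(1+2C_1\kappa)\in\mathcal R(p,\boldsymbol\pi)\cap\mathcal F$. Conversely, if $r\in\mathcal R(p,\boldsymbol\pi)\cap\mathcal F$, then $(1-2C_1\kappa)r\in\widehat{\mathcal R}$. The Hausdorff distance is therefore at most $\epsilon$. ∎

### B.4 Proof of Proposition 1

Take the initial state and two absorbing states $+$ and $-$. The rewards are $r_\theta=\theta\,\mathbb 1\{s=+\}$ for $\theta\in[0,1]$. From $s_{\rm in}$, action 1 leads to $+$ with probability $1/2$, and action 2 does so with probability $1/2+x$. The remaining mass goes to $-$. The expert always plays action 1.

For $x>0$, the reward $r_\theta$ is feasible exactly when $\gamma Hx\theta\le\xi$. The values $x_1=\xi/(\gamma H)$ and $x_2=x_1/(1-3\epsilon)$ give the parameter intervals $[0,1]$ and $[0,1-3\epsilon]$. The two feasible sets are at distance $3\epsilon$, so a correct algorithm distinguishes the instances with error probability at most $1/4$.

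By Pinsker's inequality, the KL divergence between the two laws of the data is at least $1/2$. The demonstrations contribute nothing to it. Since $x_1,x_2\le1/4$, each exploration episode contributes at most $C(x_2-x_1)^2\le C\epsilon^2\xi^2/H^2$. Hence $N\ge cH^2/(\epsilon\xi)^2$. ∎
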